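\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\bar{x}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Sharp Rates for Decentralized Markov Chain Gradient Descent and the Stepsize Threshold for Linear Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized Markov chain gradient descent (DMGD), each of $m$ networked nodes samples gradients along its own Markov chain. Sun and Li proved that DMGD converges on $L$-smooth nonconvex problems, at a rate containing the product of the mixing time $\tau$ and the inverse spectral gap $1/p$ of the network. We show that for independent chains the two quantities decouple. With stepsize $\gamma$, gradient bound $B$ and initial gap $\Delta$, the worst-case squared gradient norm after $K$ iterations has the order
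$\frac{\Delta}{\gamma K}+\frac{B^2}{m}\min\{1,\gamma L\tau\}+\frac{\gamma^2L^2B^2}{p^2}$.
This holds even when the iterates move faster than the chains mix, as long as $\gamma L\tau$ is below a constant multiple of $\ln m/\ln\ln m$. The order of this threshold is exact. Above it, the iterates can memorize the current samples of the network, and the worst-case noise floor jumps from $B^2/m$ to at least $B^2/\mathrm{polylog}(m)$ for an exponentially long time. The upper bound covers all nonincreasing stepsizes, and the matching lower bounds are for constant ones.
\end{abstract}

\section{Introduction}
Consider $m$ nodes of a connected network that jointly solve
\begin{equation}\label{model}
\min_{x\in\RR^n} f(x):=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x):=\sum_{j=1}^M\pi_jf_i^j(x),
\end{equation}
where the losses $f_i^j$ are $L$-smooth and possibly nonconvex. Node $i$ cannot sample from $\pi$. It only observes one trajectory of a Markov chain with transition matrix $H$ and stationary distribution $\pi$. The DMGD algorithm of Sun and Li \cite{sunli} uses every sample of this trajectory and averages the iterates of neighboring nodes through a matrix $W$.

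The main theorem of \cite{sunli} concerns the network average $\bx^k$ under the stepsizes $\gamma_k=(k+1)^{-\theta}$, $\frac12<\theta<1$. It states that $\EE\|\nabla f(\bx^k)\|\to0$ and
\begin{equation}\label{old}
\min_{k\le K}\EE\|\nabla f(\bx^k)\|=\mathcal O\Big(\frac{1}{\ln(1/\lambda(H))}\cdot\frac1{1-\lambda_2(W)}\cdot K^{-\frac{1-\theta}2}\Big).
\end{equation}
The first factor stands for the mixing time $\tau$, and the second is the inverse spectral gap $1/p$. This leaves two questions.

\noindent\textbf{The cost of the chain and of the network.} In \eqref{old} the two costs multiply, and more nodes bring no gain. What is the true dependence on $\tau$, $p$ and $m$?

\noindent\textbf{The range of stepsizes.} Markovian noise is usually analyzed under the condition $\gamma L\tau\lesssim1$, so that the iterate is almost frozen while the chain mixes. In a large network, however, the $m$ current samples already form a good batch. How large can $\gamma$ be before this averaging stops working?

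We answer both questions without changing the algorithm.

\subsection{Prior Art}
\noindent\textbf{Decentralized stochastic optimization.} With independent samples, decentralized SGD has a leading error term that decreases linearly in $m$ \cite{lian}. This is called linear speedup. Refined bounds on the effect of the topology are given in \cite{koloskova,takezawa}. These analyses use conditionally unbiased gradients.

\noindent\textbf{Markov chain gradient descent.} For a single chain, nonconvex convergence was proved in \cite{ssy}. Even \cite{even} obtained the rate $\widetilde{\mathcal O}(\tau/K+\sqrt{\tau/K})$ for the squared gradient norm under bounded gradient dissimilarity. Randomized batches \cite{dorfman,beznosikov} and variance reduction \cite{even,peng} lead to other algorithms, some of them faster than plain gradient steps. Our lower bounds do not apply to those algorithms.

\noindent\textbf{Markovian data on several nodes.} DMGD was studied further in \cite{slw}, and its generalization error in \cite{wang}. Wai \cite{wai} used the Poisson equation to prove a nonconvex rate $\mathcal O(\ln K/\sqrt K)$ for the squared gradient norm, and \cite{zeng} treats strongly monotone problems. With a central server, linear speedup is known for contractive stochastic approximation \cite{khodadadian} and for nonconvex minibatch and local SGD \cite{huynh}. We know of no earlier bounds for DMGD that match in $\tau$, $p$ and $m$, and of no result that locates the stepsize at which its speedup is lost.

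\subsection{Our contributions}
Theorem \ref{th1} bounds the error of DMGD for every nonincreasing stepsize sequence. It gives linear speedup up to $\gamma L\tau\asymp\ln m/\ln\ln m$. In this range, apart from a burn-in, $\tau$ appears only in a term divided by $m$. For the stepsizes of \cite{sunli}, the product in \eqref{old} becomes a sum, raised to a power less than $1/2$.

Theorem \ref{th2} shows that for constant stepsizes the bound is sharp up to absolute constants, and that the threshold $\ln m/\ln\ln m$ has the right order. Corollary \ref{cor} gives the resulting iteration complexity.

The upper bound uses algorithmic stability \cite{be,hardt}, applied to the recent samples of one node, and the second-moment argument of Feldman and Vondr\'ak \cite{fv}. The new step is to iterate that argument backward in time and to absorb the remainder into the descent of $f$. The lower bound draws on three known ideas: gradient descent can overfit a fixed sample \cite{amir}, coordinates can activate one another in sequence \cite{carmon}, and noise can raise the objective to pay for a constant slope \cite{drori}. The new ingredient is a smooth tree-shaped potential that memorizes $m$ samples in time $\mathcal O(\ln m)$.

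\noindent\textbf{Notation}: $\|\cdot\|$ is the Euclidean or spectral norm, and $\|X\|_{L^2}=(\EE\|X\|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ is equality up to such constants. We set $\ell_m:=\ln m/\ln\ln m$ for $m\ge16$ and $\ell_m:=1$ for $m<16$.

\section{Decentralized Markov Chain Gradient Descent}
\subsection{Preliminaries}
\textbf{Mixing matrix}: The matrix $W=[w_{il}]$ is symmetric, nonnegative and doubly stochastic. With $P:=\mathbf 1\mathbf 1^\top/m$, we fix $p\in(0,1]$ such that $\|W-P\|\le1-p$.

\textbf{Markov chain}: Let
\[
d(t):=\max_{j,j'}\|H^t(j,\cdot)-H^t(j',\cdot)\|_{\rm TV},
\]
and fix an integer $\tau\ge1$ with $d(\tau)\le1/e$. The function $d$ is nonincreasing and submultiplicative, and $\|H^t(j,\cdot)-\pi\|_{\rm TV}\le d(t)$ \cite[Ch.~4]{lp}. In particular,
\begin{equation}\label{mix}
d(t)\le e^{-\lfloor t/\tau\rfloor}\le e^{1-t/\tau}.
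\end{equation}
Reversibility is not required. Up to the chain-dependent constants hidden in \eqref{old}, one can take $\tau$ of order $1/\ln(1/\lambda(H))$.

\subsection{The DMGD Iteration}
Let $(j_{i,k})_{k\ge0}$ be the trajectory at node $i$. All nodes start from the same point $x^0$ and perform
\begin{equation}\label{dmgd}
x^{k+1}(i)=\sum_{l=1}^m w_{il}\,x^k(l)-\gamma_k\nabla f_i^{j_{i,k}}(x^k(i)).
\end{equation}
Define
\[
\zeta_i^t(x,j):=\sum_{j'}\big(H^t(j,j')-\pi_{j'}\big)\nabla f_i^{j'}(x),\qquad
Z_k^t(x):=\frac1m\sum_{i=1}^m\zeta_i^t(x,j_{i,k}).
\]
The average $\bx^k:=\frac1m\sum_ix^k(i)$ then satisfies
\begin{equation}\label{avg}
\bx^{k+1}=\bx^k-\gamma_kg^k,\qquad g^k=\nabla f(\bx^k)+\xi^k+e^k,
\end{equation}
with the sampling error $\xi^k:=Z_k^0(\bx^k)$ and the consensus error
\[
e^k:=\frac1m\sum_{i=1}^m\big[\nabla f_i^{j_{i,k}}(x^k(i))-\nabla f_i^{j_{i,k}}(\bx^k)\big].
\]

\subsection{Key Challenge of Analyzing DMGD}
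At a fixed point $x$, and in stationarity, $Z_k^0(x)$ is an average of $m$ independent centered vectors. But $\bx^k$ was computed from samples that are correlated with the current ones. The usual remedy replaces $\bx^k$ by $\bx^{k-\tau}$, and the resulting error is too large once $\gamma L\tau\gg1$.

The following informal picture guides our proofs. One node moves the average by only $\gamma B/m$ per step, and this influence grows by at most a factor $1+\gamma L$ per step. The iterate therefore needs about $S=\ln m/(\gamma L)$ steps to adapt to individual samples. By then their correlation with the current samples is $e^{-S/\tau}$, and the iterate has traveled $\gamma S$ times its speed. The bias is thus about $\gamma LS\,e^{-S/\tau}$ times the speed. It can sustain the motion only if this factor exceeds one, which happens at $\gamma L\tau\asymp\ln m/\ln\ln m$.

\section{Convergence analysis of DMGD}
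\begin{assumption}\label{a1}
$f(x^0)-\inf f\le\Delta<\infty$.
\end{assumption}
\begin{assumption}\label{a2}
$\|\nabla f_i^j(x)\|\le B$ for all $i,j,x$.
\end{assumption}
\begin{assumption}\label{a3}
Every $\nabla f_i^j$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a4}
The $m$ chains are mutually independent and have arbitrary initial distributions. Their transition matrix $H$ is irreducible and aperiodic, with stationary distribution $\pi$.
\end{assumption}
This is the setting of \cite{sunli}, except that independence across nodes is not stated there. Some such condition is needed for any speedup, since otherwise all nodes could hold the same losses and follow the same trajectory.

Define the critical stepsize and the noise floor by
\[
\gamma_*:=\frac1L\min\Big\{\frac p2,\frac{\ell_m}{8\tau}\Big\},\qquad
\Phi(\gamma):=\begin{cases}\dfrac{\min\{1,\gamma L\tau\}}m+\dfrac{\gamma^2L^2}{p^2},&\gamma\le\gamma_*,\\[2mm] 1,&\gamma>\gamma_*.\end{cases}
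\]

\begin{theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $(\gamma_k)$ be positive and nonincreasing. For every $K\ge1$,
\begin{equation}\label{main}
\sum_{k<K}\gamma_k\EE\|\nabla f(\bx^k)\|^2\le2\Delta+CB^2\Big(\sum_{k<\tau}\gamma_k+\sum_{k<K}\gamma_k\Phi(\gamma_k)\Big).
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item[(a)] If $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$, then $\nabla f(\bx^k)$ and every $\nabla f(x^k(i))$ tend to zero almost surely and in mean square.
\item[(b)] If $\gamma_k=(k+1)^{-\theta}$ with $\frac12<\theta<1$, then
\begin{equation}\label{new}
\min_{k<K}\EE\|\nabla f(\bx^k)\|=\mathcal O\Big(\Big(\tau^\theta+\frac\tau{\ell_m}+\frac1p\Big)^{\frac{1-\theta}{2\theta}}K^{-\frac{1-\theta}2}\Big),
\end{equation}
where the hidden constant depends only on $\theta,L,B,\Delta$.
\item[(c)] If $\gamma_0\le\gamma_*$, then \eqref{main} remains true when Assumption \ref{a2} is replaced by $\|\nabla f_i^j(x)-\nabla f(x)\|\le B$ for all $i,j,x$.
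\end{enumerate}
\end{theorem}

The factor in \eqref{old} is $\tau/p$, and the proof in \cite{sunli} leads to its square root. The factor in \eqref{new} is at most $(2\tau+1/p)^{(1-\theta)/(2\theta)}$. For $\theta=2/3$, for example, it is $\mathcal O(\tau^{1/4}+p^{-1/4})$. No constant in Theorem \ref{th1} depends on the dimension, the number of states or the Jordan form of $H$.

\section{Sharpness and the stepsize threshold}
Fix $m\ge2$ and $L,B,\Delta,\tau,p$. Let $\mathcal E(\gamma,K)$ be the supremum of $\min_{k<K}\EE\|\nabla f(\bx^k)\|^2$ for the constant stepsize $\gamma$. The supremum is over all dimensions, losses, starting points, networks and chains that satisfy Assumptions \ref{a1}--\ref{a4} with these parameters. Put
\[
u:=\gamma L\tau,\qquad
\mathcal E_0:=\frac\Delta{\gamma K}+\frac{B^2}m\min\{1,u\}+\frac{\gamma^2L^2B^2}{p^2}.
\]
In this section we assume $L\Delta\ge B^2\ln(2m)$. Then the burn-in term $B^2\tau/K$ is at most $\Delta/(\gamma K)$ whenever $u\le\ln(2m)$.

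\begin{theorem}\label{th2}
There are absolute constants $c,C,m_0$ with the following properties.
\begin{enumerate}
\item[(a)] For all $\gamma$ and $K$,
\[
c\min\{B^2,\mathcal E_0\}\le\mathcal E(\gamma,K)\le C\Big(\mathcal E_0+\frac{B^2\tau}K+B^2m^{-1/u}\Big).
\]
\item[(b)] If $u\le\ell_m/8$, then $\mathcal E(\gamma,K)\asymp\min\{B^2,\mathcal E_0\}$ for all $K$.
\item[(c)] If $m\ge m_0$, $u\ge C\ell_m$ and $K\le\tau e^{\sqrt m}$, then
\[
\mathcal E(\gamma,K)\ge cB^2m^{-C/u}\ge\frac{cB^2}{\ln m}.
\]
This already occurs with the complete network $W=P$ and a reversible two-state chain.
\end{enumerate}
\end{theorem}

The sampling error therefore has three regimes. It grows like $uB^2/m$ for $u\le1$. It stays at $B^2/m$ until $u$ reaches the order $\ln m/\ln\ln m$. Beyond that it is $B^2m^{-\Theta(1/u)}$, and no polynomial gain in $m$ remains.

\begin{corollary}\label{cor}
Let $K(\epsilon)$ be the least $K$ such that $\mathcal E(\gamma,K)\le\epsilon^2$ for some $\gamma$. There are absolute constants $c_1,C_1>0$ such that, for $\epsilon\le c_1B/\sqrt m$,
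\[
K(\epsilon)\asymp\frac{L\Delta}{\epsilon^2}\Big(\frac{\tau B^2}{m\epsilon^2}+\frac B{p\epsilon}\Big),
\]
and, for $C_1B/\sqrt m\le\epsilon\le c_1B$ with $L\Delta/\epsilon^2\le e^{\sqrt m}$,
\[
K(\epsilon)\asymp\frac{L\Delta}{\epsilon^2}\Big(\tau\,\frac{\ln\min\{B/\epsilon,\ \ln m\}}{\ln m}+\frac B{p\epsilon}\Big).
\]
\end{corollary}

For $\tau=1$, the first formula agrees with the upper bound of \cite{koloskova} when noise and heterogeneity are both of order $B$. The second shows that, for slow chains on a large network, DMGD needs fewer than the $\tau L\Delta/\epsilon^2$ iterations imposed by the restriction $\gamma L\tau\lesssim1$.

\section{Proofs}
\subsection{Technical lemmas}
Put $\sigma:=2B$ and $\Gamma:=\sum_{k<\tau}\gamma_k$. Let $\mathcal F_k$ be generated by all samples up to time $k$. Two convex combinations of the gradients of one node differ by at most $\sigma$ at any point. This is also true under the assumption of Theorem \ref{th1}(c). Hence
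\begin{equation}\label{zeta}
\|\zeta_i^t\|\le\sigma d(t),\qquad \zeta_i^t(\cdot,j)\text{ is }2Ld(t)\text{-Lipschitz},\qquad
\EE[\zeta_i^t(x,j_{i,k+s})\mid\mathcal F_k]=\zeta_i^{t+s}(x,j_{i,k}).
\end{equation}
Since the stepsizes are nonincreasing, every $a\ge0$ satisfies
\begin{equation}\label{burn}
\sum_{k\ge a}\gamma_ke^{-(k-a)/(2\tau)}\le\frac{\Gamma}{1-e^{-1/2}}\le3\Gamma.
\end{equation}

\begin{lemma}\label{lcons}
Let $k_0\le K$ be such that $\gamma_k>\gamma_*$ for $k<k_0$ and $\gamma_k\le\gamma_*$ for $k_0\le k<K$. Then
\[
\sum_{k_0\le k<K}\gamma_k\|e^k\|^2\le CB^2\sum_{k<K}\gamma_k\Phi(\gamma_k).
\]
This also holds under the assumptions of Theorem \ref{th1}(c).
\end{lemma}

The next lemma is a network version of the growth recursion in \cite{hardt}.

\begin{lemma}\label{lstab}
Consider two runs of \eqref{dmgd} from $x^0$ in which, at each step, each node uses a prescribed convex combination of its losses. Suppose the combinations differ only at one node, and only at times in a set $I\subseteq[a,k)$. Then the two averages at time $k$ are at distance at most
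\[
\frac\sigma m\sum_{l\in I}\gamma_l\prod_{l<r<k}(1+\gamma_rL)\le\frac\sigma{mL}\exp\Big(L\sum_{a\le l<k}\gamma_l\Big).
\]
\end{lemma}

The following is a vector form of the second-moment bound in \cite{fv}.

\begin{lemma}\label{lfv}
Let $\omega_1,\dots,\omega_m$ be independent, and let $X=X(\omega)$ move by at most $\beta$ when one $\omega_i$ is changed. Suppose that $G_i(x,\omega_i)$ has norm at most $G$, is $\Lambda$-Lipschitz in $x$, and has mean zero for each fixed $x$. Then
\[
\Big\|\frac1m\sum_iG_i(X,\omega_i)\Big\|_{L^2}\le\frac G{\sqrt m}+2\Lambda\beta .
\]
\end{lemma}

\begin{lemma}\label{lbias}
Suppose $\gamma_aL\tau\le1/8$, and fix $k\ge a$ and a node $i$. Let $h:\RR^n\to\RR^n$ be $2L$-Lipschitz; it may depend on the trajectories of the other nodes. Then
\[
\big|\EE\langle h(\bx^k),\zeta_i^0(\bx^k,j_{i,k})\rangle\big|\le C\sigma b_k\big(\sigma+\EE\|h(\bx^k)\|\big),
\]
where
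\[
b_k:=e^{-(k-a)/(2\tau)}+\frac Lm\sum_{a\le l<k}\gamma_le^{-(k-l)/(2\tau)}\le2 .
\]
\end{lemma}

\begin{lemma}[\cite{ssy}; also Lemma 4 of \cite{sunli}]\label{lseq}
Let $\beta_k\ge0$, $\gamma_k\to0$, $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k\beta_k<\infty$. If $|\beta_{k+1}-\beta_k|=\mathcal O(\gamma_k)$, then $\beta_k\to0$.
\end{lemma}

\subsection{Proofs of Lemmas \ref{lcons}--\ref{lbias}}
\emph{Lemma \ref{lcons}.} Let $\delta_k^2:=\frac1m\sum_i\|x^k(i)-\bx^k\|^2$. Then $\delta_0=0$,
\begin{equation}\label{consrec}
\delta_{k+1}\le(1-p)\delta_k+\gamma_kB,\qquad \|e^k\|\le\min\{2B,L\delta_k\}.
\end{equation}
For $k\ge k_0$, split $B\sum_{l<k}(1-p)^{k-1-l}\gamma_l$ into the part $\delta_k'$ with $l<k_0$ and the remainder $\delta_k''$. By \eqref{consrec}, $\|e^k\|^2\le4BL\delta_k'+2L^2(\delta_k'')^2$. Since $\gamma_*L\le p/2$,
\[
\sum_{k_0\le k<K}\gamma_kL\delta_k'\le\frac B2\sum_{l<k_0}\gamma_l.
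\]
By the Cauchy--Schwarz inequality and monotonicity of the stepsizes,
\[
\sum_{k_0\le k<K}\gamma_k(\delta_k'')^2\le\frac{B^2}p\sum_{k_0\le l<k<K}(1-p)^{k-1-l}\gamma_l^3\le\frac{B^2}{p^2}\sum_{k_0\le l<K}\gamma_l^3.
\]
These bounds give the claim. In case (c) we have $k_0=0$. Subtracting the common vector $\nabla f(\bx^k)$ from all local gradients gives
\[
\delta_{k+1}\le(1-p)\delta_k+\gamma_k(B+L\delta_k)\le(1-p/2)\delta_k+\gamma_kB.
\]
The estimate for $\delta_k''$ then applies to $\delta_k$, with $p/2$ in place of $p$.

\emph{Lemma \ref{lstab}.} Let $D_l$ be the mean, over the nodes, of the distance between the two local iterates at time $l$. As $W$ is nonnegative and doubly stochastic,
\[
D_{l+1}\le(1+\gamma_lL)D_l+\frac{\gamma_l\sigma}m\mathbf 1_{\{l\in I\}}.
\]
This proves the first bound. The second follows from
$\sum_{a\le l<k}\gamma_lL\prod_{l<r<k}(1+\gamma_rL)=\prod_{a\le r<k}(1+\gamma_rL)-1$.

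\emph{Lemma \ref{lfv}.} Fix a reference value for each coordinate. Let $X^i$ be $X$ with $\omega_i$ replaced by its reference value, and let $X^{il}$ have both $\omega_i$ and $\omega_l$ replaced. Put $Y_i:=G_i(X^i,\omega_i)$ and $Y_i^l:=G_i(X^{il},\omega_i)$ for $l\ne i$. Both have mean zero with respect to $\omega_i$, and $Y_i^l$ does not depend on $\omega_l$. Therefore
\[
\EE\langle Y_i,Y_l\rangle=\EE\langle Y_i-Y_i^l,\,Y_l-Y_l^i\rangle\le\Lambda^2\beta^2 .
\]
It follows that $\|\frac1m\sum_iY_i\|_{L^2}^2\le G^2/m+\Lambda^2\beta^2$. Finally, $\|G_i(X,\omega_i)-Y_i\|\le\Lambda\beta$.

\emph{Lemma \ref{lbias}.} For $a\le l\le k$, consider the run in which node $i$ uses the exact loss $f_i$ at times $l,\dots,k-1$. Let $y_l$ be its average at time $k$, so that $y_k=\bx^k$. Put
\[
\Psi_l(y):=\langle h(y),\zeta_i^{k-l}(y,j_{i,l})\rangle .
\]
The points $y_l$ and $y_{l+1}$ are determined by the other trajectories and by $j_{i,0},\dots,j_{i,l}$. Given these variables, the conditional mean of $\Psi_k(y)$ is $\Psi_l(y)$, by independence and the Markov property. Telescoping gives
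\begin{equation}\label{tele}
\EE\Psi_k(y_k)=\EE\Psi_a(y_a)+\sum_{a\le l<k}\EE[\Psi_l(y_{l+1})-\Psi_l(y_l)].
\end{equation}
Let $\kappa_l:=e^{(k-l)/(8\tau)}$. Lemma \ref{lstab} yields $\|y_{l+1}-y_l\|\le\sigma\gamma_l\kappa_l/m$ and $L\|y_l-\bx^k\|\le\sigma\kappa_l$. In particular, $\sigma+\|h(y_l)\|\le3\kappa_l(\sigma+\|h(\bx^k)\|)$. By \eqref{zeta},
\begin{align*}
|\Psi_a(y_a)|&\le\sigma d(k-a)\|h(y_a)\|,\\
|\Psi_l(y_{l+1})-\Psi_l(y_l)|&\le2Ld(k-l)\big(\sigma+\|h(y_l)\|\big)\|y_{l+1}-y_l\|.
\end{align*}
Insert these bounds in \eqref{tele}, and use $d(k-l)\kappa_l^2\le e^{1-(k-l)/(2\tau)}$, which follows from \eqref{mix}. The bound $b_k\le2$ follows from $\sum_{s\ge1}e^{-s/(2\tau)}\le2\tau$.

\subsection{Proof of Theorem \ref{th1}}
Split $[0,K)$ into three consecutive and possibly empty intervals:
\begin{enumerate}
\item $I_1$, where $\gamma_k>\gamma_*$;
\item $I_2$, where $\gamma_k\le\gamma_*$ and $\gamma_kL\tau>1/8$;
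\item $I_3$, where $\gamma_k\le\gamma_*$ and $\gamma_kL\tau\le1/8$.
\end{enumerate}
For each of these intervals $I=[a,b)$ we prove
\begin{equation}\label{phase}
\EE f(\bx^b)-\EE f(\bx^a)+\frac12\sum_{k\in I}\gamma_k\EE\|\nabla f(\bx^k)\|^2
\le CB^2\Big(\Gamma+\sum_{k\in I}\gamma_k\Phi(\gamma_k)\Big)+C\sum_{k\in I\setminus I_1}\gamma_k\EE\|e^k\|^2 .
\end{equation}
Adding the three inequalities and applying Lemma \ref{lcons} gives \eqref{main}.

On $I_1$, \eqref{phase} follows from $f(\bx^{k+1})-f(\bx^k)\le\gamma_kB^2$ and $\|\nabla f\|\le B$. On $I_2$ and $I_3$ we use Assumption \ref{a2} only through $\sigma$, so part (c) will follow as well.

\textbf{Step 1: the interval $I_2$.} If $I_2=[a,b)$ is nonempty, then $m\ge16$. Set $S:=(\lceil\ln\ln m\rceil+2)\tau\le4\tau\ln\ln m$. Then $d(S)\le e^{-2}/\ln m$, and so
\begin{equation}\label{gain}
\gamma_*LS\le\frac12\ln m,\qquad 2\gamma_*LS\sum_{t\ge1}d(tS)\le\frac{e^{-2}}{1-e^{-2}}\le\frac16 .
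\end{equation}
Fix $k\in(a,b)$. Let $N:=\lceil(k-a)/S\rceil$, $s_t:=\max\{k-tS,a\}$ and $A_t:=Z_{s_t}^{k-s_t}$. We have the identity
\begin{equation}\label{decomp}
\xi^k=\underbrace{\sum_{t=0}^{N-1}(A_t-A_{t+1})(\bx^{s_t})}_{\rm(I)}
+\underbrace{\sum_{t=1}^{N-1}\big[A_t(\bx^{s_{t-1}})-A_t(\bx^{s_t})\big]}_{\rm(II)}
+\underbrace{A_N(\bx^{s_{N-1}})}_{\rm(III)} .
\end{equation}
For $k=a$ we let (III) be $\xi^a$ and the other two terms be zero.

For the $t$th summand of (I), condition on $\mathcal F_{s_{t+1}}$. Apply Lemma \ref{lfv} with $X=\bx^{s_t}$, $\omega_i=(j_{i,l})_{s_{t+1}<l\le s_t}$ and
\[
G_i(x,\omega_i)=\zeta_i^{tS}(x,j_{i,s_t})-\zeta_i^{k-s_{t+1}}(x,j_{i,s_{t+1}}).
\]
By \eqref{zeta}, these functions are centered, with $G=2\sigma d(tS)$ and $\Lambda=4Ld(tS)$. By Lemma \ref{lstab} and \eqref{gain}, we may take $\beta=\sigma/(L\sqrt m)$. Hence
\begin{equation}\label{oneblock}
\|(A_t-A_{t+1})(\bx^{s_t})\|_{L^2}\le\frac{10\,\sigma d(tS)}{\sqrt m},
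\end{equation}
and $\|{\rm(I)}\|_{L^2}\le12\sigma/\sqrt m$. For the other two terms, \eqref{avg} and \eqref{zeta} give
\[
\|{\rm(II)}\|\le2L\gamma_*\sum_{t=1}^{N-1}d(tS)\sum_{(t-1)S<r\le tS}\|g^{k-r}\|,\qquad\|{\rm(III)}\|\le\sigma d(k-a).
\]

For a random sequence $v$, write $\|v\|_*^2:=\sum_{a\le k<b}\gamma_k\EE\|v^k\|^2$. Delaying a sequence and padding it with zeros does not increase this norm, because the stepsizes are nonincreasing. By \eqref{gain}, the sequence (II) therefore has norm at most $\|g\|_*/6$. With \eqref{mix} and \eqref{burn}, we obtain
\begin{equation}\label{absorb}
\|\xi+e\|_*\le\frac16\|g\|_*+\mathcal R,\qquad
\mathcal R^2\le C\Big(\frac{\sigma^2}m\sum_{k\in I_2}\gamma_k+\sigma^2\Gamma+\|e\|_*^2\Big).
\end{equation}
When $\gamma_kL\le1/2$, smoothness and the polarization identity give
\begin{equation}\label{descent}
f(\bx^{k+1})\le f(\bx^k)-\frac{\gamma_k}2\|\nabla f(\bx^k)\|^2-\frac{\gamma_k}4\|g^k\|^2+\frac{\gamma_k}2\|\xi^k+e^k\|^2 .
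\end{equation}
By \eqref{absorb} and \eqref{descent}, the left side of \eqref{phase} is at most $(\frac1{36}-\frac14)\|g\|_*^2+\mathcal R^2\le\mathcal R^2$. Since $1/m\le8\Phi(\gamma_k)$ on $I_2$, this proves \eqref{phase}.

\textbf{Step 2: the interval $I_3$.} Let $I_3=[a,b)$. Apply Lemma \ref{lbias} with $h=\nabla f$, average over $i$, and use Young's inequality with $b_k\le2$:
\[
|\EE\langle\nabla f(\bx^k),\xi^k\rangle|\le\tfrac18\EE\|\nabla f(\bx^k)\|^2+C\sigma^2b_k .
\]
Apply it again with $h=\frac1m\sum_{l\ne i}\zeta_l^0(\cdot,j_{l,k})$, which has norm at most $\sigma$. Averaging over $i$ and adding the diagonal terms gives
\[
\EE\|\xi^k\|^2\le\sigma^2/m+C\sigma^2b_k .
\]
By smoothness,
\[
f(\bx^{k+1})\le f(\bx^k)-\gamma_k\langle\nabla f(\bx^k),g^k\rangle+\tfrac32L\gamma_k^2\big(\|\nabla f(\bx^k)\|^2+\|\xi^k\|^2+\|e^k\|^2\big).
\]
Now use $\gamma_kL\le1/8$ and $|\langle\nabla f,e^k\rangle|\le\frac18\|\nabla f\|^2+2\|e^k\|^2$ to get
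\[
\EE f(\bx^{k+1})\le\EE f(\bx^k)-\frac{\gamma_k}2\EE\|\nabla f(\bx^k)\|^2+C\gamma_k\Big(\sigma^2b_k+\frac{\gamma_kL\sigma^2}m+\EE\|e^k\|^2\Big).
\]
By \eqref{burn} and monotonicity, $\sum_{k\in I_3}\gamma_kb_k\le3\Gamma+\frac{2L\tau}m\sum_{k\in I_3}\gamma_k^2$. This proves \eqref{phase}, and hence \eqref{main} and (c).

\textbf{Step 3: parts (a) and (b).} As $\ell_m\le m$, we have $\Phi(\gamma)\le\min\{1,\gamma/\gamma_*\}$. In case (a), \eqref{main} therefore shows that $\beta_k:=\|\nabla f(\bx^k)\|^2$ satisfies $\sum_k\gamma_k\beta_k<\infty$ almost surely. Also $|\beta_{k+1}-\beta_k|\le2LB^2\gamma_k$, so $\beta_k\to0$ by Lemma \ref{lseq}. By \eqref{consrec}, $\delta_k\to0$, which transfers the limit to every node. Bounded convergence gives the limits in mean square.

In case (b), let $Q:=\tau^\theta+\tau/\ell_m+1/p$. Then $\Phi(\gamma)\le\min\{1,8LQ\gamma\}$. Split the last sum in \eqref{main} at $k=Q^{1/\theta}\ge\tau$. The right side of \eqref{main} is then
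\[
\mathcal O\big(Q^{(1-\theta)/\theta}+Q\cdot Q^{(1-2\theta)/\theta}\big)=\mathcal O\big(Q^{(1-\theta)/\theta}\big).
\]
Dividing by $\sum_{k<K}\gamma_k\ge K^{1-\theta}$ and applying Jensen's inequality gives \eqref{new}.

\subsection{Proof of Theorem \ref{th2}(a) and (b)}
\textbf{Upper bounds.} We always have $\mathcal E\le B^2$, so we may assume $\gamma L\le p/2$. The upper bound in (b) is then \eqref{main} divided by $\gamma K$.

For (a), put $S:=\lfloor\ln m/(2\gamma L)\rfloor$ and $s:=\max\{k-S,0\}$. The proof of \eqref{oneblock} gives $\|(Z_k^0-Z_s^{k-s})(\bx^k)\|_{L^2}\le10\sigma/\sqrt m$. Therefore
\[
\|\xi^k\|_{L^2}\le10\sigma/\sqrt m+\sigma d(S)+\sigma d(k).
\]
Here $d(S)\le e^2m^{-1/(2u)}$ and $\sum_kd(k)^2\le C\tau$. Also $\|e^k\|\le\gamma LB/p$ by \eqref{consrec}. Summing \eqref{descent} proves the upper bound.

\textbf{Lower bounds.} By scaling, let $L=B=1$, so that $\Delta\ge1$. It suffices to give one example for each term of $\mathcal E_0$. All examples are one-dimensional.

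If $\gamma\ge2$, give every node the loss with $f'(x)=\max\{-1,\min\{x,1\}\}$ and start at $1$. The iterates alternate between $1$ and $1-\gamma$, so $\mathcal E=1$. From now on let $\gamma<2$.

\emph{First term.} Let $\epsilon^2:=\min\{1,\Delta/(2\gamma K)\}$ and $x^0=0$. All losses equal $f$, where $f'=\epsilon$ on $[-\Delta/(2\epsilon),\infty)$, and to the left of this interval $f'$ falls to zero with unit slope and stays there. Then $f(0)-\inf f\le\Delta$, and $f'(\bx^k)=\epsilon$ for all $k<K$.

\emph{Third term.} Let $W=(1-p)I+pP$, $\delta:=\min\{1,\gamma/p\}$, $\epsilon:=\delta/200$ and $x^0=0$. Let $f'$ equal $\epsilon$ for $|x|\le\delta/64$, vanish for $|x|\ge\delta/32$, and be linear in between. Choose numbers $\varsigma_i$ with sum zero and $\frac14\le|\varsigma_i|\le\frac12$, which is possible for every $m\ge2$. Put $f_i^j(x)=f(x)+\varsigma_ix$. The linear terms can be flattened far from the first $K$ iterates, so that each $f_i$ is bounded below, as required in \cite{sunli}.

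The deviation $z_i^k:=x^k(i)-\bx^k$ obeys $z_i^{k+1}=(1-p)z_i^k-\gamma(\varsigma_i+r_i^k)$ with $|r_i^k|\le\epsilon$. Thus
\[
|z_i^k|\ge\frac\gamma8\sum_{l<k}(1-p)^l\ge\frac1{16}\min\{\gamma k,\gamma/p\}.
\]
Up to time $k_1:=\lceil\delta/\gamma\rceil$ we have $|\bx^k|\le\epsilon(\delta+\gamma)\le3\epsilon\delta\le\delta/64$. From time $k_1$ on, $|z_i^k|\ge\delta/16$. By induction, all nodes then stay outside the support of $f'$, and $\bx^k$ no longer moves. Hence $f'(\bx^k)=\epsilon$ at all times, and
\begin{equation}\label{netlow}
\mathcal E\ge c\min\{1,\gamma/p\}^2 .
\end{equation}

\emph{Second term.} By \eqref{netlow} we may assume $\gamma\le1/8$. Let $W=P$, and use the chain on $\{-1,1\}$ that changes sign at each step with probability
\begin{equation}\label{chain}
(1-\varrho)/2,\qquad\varrho:=e^{-1/\tau}.
\end{equation}
It has $d(t)=\varrho^t$. Start the chains in stationarity. Let $f'(x)=\max\{-\frac12,\min\{x,\frac12\}\}$, $f_i^j(x)=f(x)-jx/8$ and $x^0=1/8$. By induction, $|\bx^k|\le1/8$, $|x^k(i)|\le1/4$, and
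$\bx^{k+1}=(1-\gamma)\bx^k+\frac\gamma{8m}\sum_ij_{i,k}$. Consequently
\[
64\,\EE f'(\bx^k)^2=(1-\gamma)^{2k}+\frac{\gamma^2}m\sum_{s,t<k}(1-\gamma)^{s+t}\varrho^{|s-t|}.
\]
For $k\le1/\gamma$ the first term is at least $c$. For $k>1/\gamma$, the pairs with $s,t<1/\gamma$ and $|s-t|\le\tau$ contribute at least $c\min\{1,\gamma\tau\}/m$. This completes the proof of (a) and (b).

\subsection{Proof of Theorem \ref{th2}(c)}
The example works in cycles. In each cycle the iterate reads the current samples, encodes them in a single vector that every node can decode, and uses the resulting bias to climb. The height gained pays for a coordinate along which the slope is always $-1$.

\textbf{Step 1: parameters.} We use $W=P$ and the chain \eqref{chain}, started at $+1$ at every node. Let $\gamma$ be the stepsize in the example, suppose $\bar u:=\gamma\tau\ge200\ell_m$, and set
\[
A:=\max\{A_0,m^{100/\bar u}\},\quad R:=\frac{\bar u\ln A}{68},\quad\eta:=A^{-3/2},\quad N:=\lfloor\log_2m\rfloor,\quad m':=2^N .
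\]
The absolute constants are chosen in the following order: a large $V$, then a large $A_0$ and a small $\varepsilon$, and finally $m_0$. Constants in $\mathcal O(\cdot)$ may depend on $V$, except in $\mathcal O(V^{-2})$. They do not depend on $A_0,\varepsilon,m_0$. For $m\ge m_0$,
\begin{equation}\label{par}
A\le\sqrt{\ln m},\qquad\max\{A,N,10\}\le R,\qquad\eta\bar u\ge7 .
\end{equation}

Assume first that $\gamma A\le\varepsilon$. We construct losses with smoothness $L_0=\mathcal O(1)$, gradient bound $B_0=\mathcal O(A)$ and initial gap $\Delta_0=\mathcal O(1)$ such that
\begin{equation}\label{goal}
\mathbb P\big(\|\nabla f(\bx^k)\|\ge1\text{ for all }k<K\big)\ge\tfrac12 .
\end{equation}

This is enough. Enlarge $B_0$ so that $B_0^2\ge L_0\Delta_0$. Replace each loss $\psi(x)$ by $(b^2/a)\psi(ax/b)$, where $a=L/L_0$ and $b=B/B_0$. The new instance has parameters $L,B$ and gap at most $B^2/L\le\Delta$. Its stepsize is $\gamma/a$, so $u=L_0\bar u$. Then \eqref{goal} yields $\mathcal E\ge cB^2/A^2\ge cB^2m^{-C/u}$. If instead $\gamma A>\varepsilon$, the same bound follows from \eqref{netlow} with $W=P$.

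\textbf{Step 2: the encoder.} Take a complete binary tree with leaves $1,\dots,m'$. A \emph{register} $z$ consists of a scalar $q_i$ for each leaf and a vector $w_\nu\in(\RR^2)^{\otimes2^h}$ for each vertex $\nu$ of height $h\ge1$. Put $a_\nu:=2^h/m'$. Write $\nu',\nu''$ for the children of $\nu$, and $w$ for the vector at the root.

Fix smooth nondecreasing functions $\chi$ and $\vartheta$ such that $\chi=0$ on $(-\infty,\frac12]$, $\chi=1$ on $[1,\infty)$, $\vartheta(r)=r$ for $r\le1$, and $\vartheta=2$ on $[3,\infty)$. Define the radial maps
\[
\mathsf N(v):=\chi(\|v\|)\frac v{\|v\|},\qquad\mathsf S(v):=\vartheta(\|v\|)\frac v{\|v\|},
\]
with value zero at the origin. They are smooth, and their values and first two derivatives are bounded independently of the dimension. Let $o_i:=(\cos m'q_i,\sin m'q_i)$ at the leaves and $o_\nu:=\mathsf N(w_\nu/a_\nu)$ at the other vertices. Set
\[
T(z):=\sum_{\nu\text{ not a leaf}}a_\nu^2\big\langle\mathsf S(w_\nu/a_\nu),\,o_{\nu'}\otimes o_{\nu''}\big\rangle+\int_0^{\|w\|}\chi(r)\chi(3-r/R)\,dr .
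\]
The summand indexed by $\nu$ has gradient $\mathcal O(a_\nu)$ and Hessian $\mathcal O(1)$. Each variable occurs in at most two summands, and $\sum_\nu a_\nu^2\le2$. Hence
\begin{equation}\label{Tb}
|T|\le4R,\qquad\|\nabla T\|+\|\nabla^2T\|=\mathcal O(1).
\end{equation}

Let $X_i$ be the orthogonal map that swaps the two coordinates of the $i$th tensor factor. Fix a smooth $\Theta:\RR\to[-1,1]$ with $\Theta(r)=\operatorname{sign}r$ for $|r|\ge1/4$. The decoder of node $i$ is
\[
\psi_i(w):=\Theta\big(\langle\mathsf N(w/R),X_i\mathsf N(w/R)\rangle\big).
\]
Its gradient is $\mathcal O(1/R)$ and its Hessian is $\mathcal O(1/R^2)$.

\textbf{Step 3: the losses.} Fix the following smooth functions of one variable, independently of all parameters.
\begin{itemize}
\item $\beta\ge0$ is supported in $[1,2]$ and has integral $\pi/4$.
\item $\alpha$ takes values in $[0,1]$, is supported in $[1,13]$, and equals $1$ on $[2,12]$.
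\item $U$ is supported in $[14,159]$, is nondecreasing on $[14,17]$, satisfies $U'\ge1$ on $[15,16]$, and is constant on $[17,158]$.
\item $D'$ is $160$-periodic with mean $3$, and equals $-1$ on $[0,160]\setminus[15,16]$.
\item $\Xi$ is nondecreasing, is the identity on $[-1,\infty)$, and is constant on $(-\infty,-2]$.
\end{itemize}
The periodic function $D(r)-3r$ has a minimizer $r_0\in[15,16]$. Normalize $D(r_0)=0$, so that $D(r)\ge3(r-r_0)$ for all $r$.

The variable is $x=(s,y,z^0,\dots,z^K)$, where $s,y$ are scalars and the $z^\mu$ are registers. We call $t:=s/V$ the \emph{clock}, and put $t_\mu:=t-160\mu R$. Define
\begin{align*}
F(x)&:=V^2R\,D(t/R)-y-\sum_{\mu=0}^K\alpha(t_\mu/R)\,T(z^\mu),\\
\phi_i(x)&:=\sum_{\mu=0}^K\Big[\beta(t_\mu)\sin q_i^\mu+V^2AR\,U(t_\mu/R)\,\psi_i(w^\mu)\Big].
\end{align*}
Let $f:=\Xi\circ F$. For $j=\pm1$, let $f_i^j:=f-\frac m{m'}j\phi_i$ if $i\le m'$, and $f_i^j:=f$ otherwise. Then $f_i=f$ for every $i$.

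At any point at most one index $\mu$ contributes. By \eqref{par} and \eqref{Tb}, $\nabla F=\mathcal O(1)$, and all losses have gradient $\mathcal O(A)$ and Hessian $\mathcal O(1)$.

Start at $t=r_0R$ and $w^0=2R\,\big((1,1)/\sqrt2\big)^{\otimes m'}$, with all other coordinates zero. Then $F(x^0)=0$, so $\Delta_0=\mathcal O(1)$. Since $W=P$, at all times
\begin{equation}\label{close}
\|x^k(i)-\bx^k\|=\mathcal O(\gamma A)=\mathcal O(\varepsilon).
\end{equation}

\textbf{Step 4: a good event.} Cover $[0,K]$ by a grid of spacing $\lceil\eta\tau\rceil\le2\eta\tau$. A given chain changes sign within a given cell with probability at most $\eta$. For $k\le l$, the products $j_{i,k}j_{i,l}$ are independent across $i$ and have mean $\varrho^{l-k}$. Let $\mathcal A$ be the event that both of the following hold:
\begin{itemize}
\item in each cell, at most $2\eta m'$ of the first $m'$ chains change sign;
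\item for all grid points $k\le l$, the average of $j_{i,k}j_{i,l}$ over $i\le m'$ is within $\eta$ of $\varrho^{l-k}$.
\end{itemize}
There are at most $2+e^{\sqrt m}/\eta$ grid points. By Hoeffding's inequality, each single condition fails with probability at most $2e^{-m'\eta^2/2}$. Since $\eta^2\ge(\ln m)^{-3/2}$, we have $\mathbb P(\mathcal A)\ge1/2$ for $m\ge m_0$. On $\mathcal A$, rounding to the grid gives
\begin{equation}\label{corr}
\frac1{m'}\sum_{i\le m'}j_{i,k}j_{i,l}=\varrho^{l-k}+\mathcal O(\eta)\qquad(0\le k\le l\le K).
\end{equation}

\textbf{Step 5: the clock never stops.} We work on $\mathcal A$, and bars denote network averages. We prove by induction on $k<K$ that $f=F$ near $\bx^k$ and near all $x^k(i)$, and that the clock speed $v_k:=(\bar t^{k+1}-\bar t^k)/\gamma$ is at least $1/2$. Since $\partial_yF=-1$, this proves \eqref{goal}.

Suppose both claims hold before time $k$. Then $\bar y^k=\gamma k\le2(\bar t^k-r_0R)$. The terms containing $T$ vanish for $r_0R\le t\le160R$. Thus
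\[
F(\bx^k)\ge(\bar t^k-r_0R)-4R\cdot\mathbf 1_{\{\bar t^k\ge160R\}}\ge0 .
\]
By \eqref{close}, $F>-1$ at all local iterates, which is the first claim.

For the second claim, consider the cycle $\mu$ with $0\le\bar t_\mu^k<160R$, and drop the index $\mu$. One iteration moves the clock by $\mathcal O(\varepsilon)$, so none of the three stages below is skipped. For $\mu\ge1$ the register is still zero when the cycle begins, at a time we call $\kappa$. Cycle $0$ begins in the third stage, with $\kappa=0$.

\emph{Reading: $0\le\bar t\le3$.} Here $v_k=1+\mathcal O(V^{-2})\in[\frac12,\frac32]$. The stage takes at most $7/\gamma\le\eta\tau$ iterations. Call a node $i\le m'$ \emph{steady} if its chain does not change sign during this stage. On $\mathcal A$, at most $4\eta m'$ nodes are not steady. The update of $q_i$ is
\[
m'\bar q_i^{k+1}=m'\bar q_i^k+\gamma j_{i,k}\,\beta(t^k(i))\cos q_i^k(i).
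\]
In particular, $q_i^k(i)=\mathcal O(1/m+\varepsilon)$. For a steady node, the increments add up to an approximate Riemann sum for $\int\beta$. At the end of the stage,
\[
j_{i,\kappa}\,m'\bar q_i=\pi/4+\mathcal O(V^{-2})+\mathcal O(\varepsilon+1/m),
\]
and therefore
\begin{equation}\label{read}
j_{i,\kappa}\sin(2m'\bar q_i)\ge\tfrac12 .
\end{equation}

\emph{Encoding: $3<\bar t\le13.5R$.} For $2<t<R$, all losses have the same constant gradient. After one iteration the nodes therefore agree exactly. They continue to agree in this stage, because all $\phi_i$ vanish there. By \eqref{Tb}, again $v_k=1+\mathcal O(V^{-2})\in[\frac12,\frac32]$.

Let $n_i$ be the value of the unit vector $o_i$ at the average after reading, and define $n_\nu:=n_{\nu'}\otimes n_{\nu''}$ recursively. We claim that the $q_i$ stay fixed and that $w_\nu=a_\nu r_\nu n_\nu$ with nondecreasing scalars $r_\nu\ge0$, which start at zero.

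To see this, consider a point of this form, and set $r_i=1$ at the leaves. Then $o_\nu=\chi(r_\nu)n_\nu$ and $\mathsf S(w_\nu/a_\nu)=\vartheta(r_\nu)n_\nu$. The three partial gradients of the trilinear form at $\nu$ are therefore nonnegative multiples of $n_\nu$, $n_{\nu'}$ and $n_{\nu''}$. For a unit vector $n$, the Jacobians of $\mathsf N$ and $\mathsf S$ at $rn$ are symmetric and send $n$ to $\chi'(r)n$ and $\vartheta'(r)n$. Finally, $do_i/dq_i$ is orthogonal to $n_i$. Hence $\partial_{q_i}T=0$, and $\nabla_{w_\nu}T$ is a nonnegative multiple of $n_\nu$. This proves the claim.

The same computation shows that $r_\nu$ grows by at least $\gamma$ per iteration while $\alpha=1$, $r_\nu\le1$ and $r_{\nu'},r_{\nu''}\ge1$. At the root, the integral term of $T$ continues this growth until $\|w\|\ge2R$. This takes at most $(2N+2R+1)/\gamma\le5R/\gamma$ iterations in total, whereas $\alpha=1$ for at least $6R/\gamma$ iterations. The stage thus ends with the root vector
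\[
w_*=r\,n_1\otimes\dots\otimes n_{m'},\qquad r\ge2R .
\]
Its direction $n$ satisfies $\langle n,X_in\rangle=\sin(2m'\bar q_i)$. If $\|w-w_*\|\le R/10$, then $\mathsf N(w/R)$ is a unit vector within $1/10$ of $n$, so the quadratic form changes by at most $1/5$. By \eqref{read},
\begin{equation}\label{decode}
\psi_i(w)=j_{i,\kappa}\quad\text{for every steady node $i$ and every $w$ with }\|w-w_*\|\le R/10 .
\end{equation}
In cycle $0$, \eqref{decode} holds for all $i\le m'$ by the choice of the starting point.

\emph{Climbing: $13.5R<\bar t<160R$.} Now $\alpha=0$. As long as the local copies of $w$ lie inside the ball of \eqref{decode}, only the nodes that are not steady move $\bar w$. They move it by $\mathcal O(\gamma A\eta)$ per iteration. By the induction hypothesis, at most $320R/\gamma$ iterations of this cycle have elapsed. The total displacement is therefore $\mathcal O(R/\sqrt A)\le R/20$, and by \eqref{close} the local copies remain inside the ball.

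Combining \eqref{close}, \eqref{corr}, \eqref{decode} and $A\le R$, we get
\[
v_k=-D'(\bar t^k/R)+A\varrho^{k-\kappa}\,U'(\bar t^k/R)+\mathcal O(A^{-1/2}+\varepsilon).
\]
The choice of $A_0$ and $\varepsilon$ makes the last term at most $1/4$ in absolute value. Note that $\varrho^{k-\kappa}=A^{-\gamma(k-\kappa)/(68R)}$. There are three cases.
\begin{itemize}
\item If $\bar t^k\le17R$, then $\gamma(k-\kappa)\le34R$, so $A\varrho^{k-\kappa}\ge\sqrt A\ge1+\max D'$. In this range $U'\ge0$, and $U'\ge1$ wherever $D'\ne-1$. Hence $v_k\ge3/4$.
\item If $17R<\bar t^k\le158R$, then $U'=0$ and $D'=-1$. Hence $v_k\in[\frac34,\frac54]$.
\item If $\bar t^k>158R$, crossing the previous range took at least $112R/\gamma$ iterations. Thus $A\varrho^{k-\kappa}\le A^{-1/2}$, and $v_k\ge1/2$.
\end{itemize}
This closes the induction and proves Theorem \ref{th2}(c).

\subsection{Proof of Corollary \ref{cor}}
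Let $u_\epsilon:=m\epsilon^2/B^2$ in the first range, and $u_\epsilon:=\ln m/\ln\min\{B/\epsilon,\ln m\}$ in the second. We choose $C_1/c_1$ so large that the second range is empty unless $m\ge\max\{m_0,16\}$. Put
\[
\gamma_\epsilon:=\min\Big\{\frac{u_\epsilon}{L\tau},\frac{p\epsilon}{LB}\Big\}.
\]
Both formulas state that $K(\epsilon)\asymp\Delta/(\gamma_\epsilon\epsilon^2)$.

For the upper bound, take $\gamma=c\gamma_\epsilon$ and $K=\lceil C\Delta/(\gamma\epsilon^2)\rceil$, with $c\le1/8$ small and $C$ large. Then $\mathcal E_0$ is a small multiple of $\epsilon^2$. In the first range, and in the second when $B/\epsilon\ge\ln m$, Theorem \ref{th2}(b) applies. In the remaining case, $m^{-1/u}\le(\epsilon/B)^8$ and $u\le\ln m$, so Theorem \ref{th2}(a) applies.

Conversely, suppose $\mathcal E(\gamma,K)\le\epsilon^2$. Theorem \ref{th2}(a) gives $\mathcal E_0\le C\epsilon^2$. Hence $K\ge c\Delta/(\gamma\epsilon^2)$ and $\gamma\le Cp\epsilon/(LB)$. In the first range it also gives $u\le Cu_\epsilon$, which completes that case. In the second range, if $K\le\tau e^{\sqrt m}$, then Theorem \ref{th2}(c) forces $u\le C\ell_m$ or $u\le C\ln m/\ln(B/\epsilon)$. So again $u\le Cu_\epsilon$. If $K>\tau e^{\sqrt m}$, then $K\ge\tau L\Delta/\epsilon^2$, which already dominates the term containing $\tau$.

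\section{Conclusions}
For DMGD with independent chains, the mixing time and the spectral gap contribute separate terms to the nonconvex rate. Linear speedup survives until $\gamma L\tau$ reaches the order $\ln m/\ln\ln m$, and it can fail beyond that point.

Several questions remain open. We have not determined the constant in the threshold, nor shown that the factor in \eqref{new} is sharp for diminishing stepsizes. The example behind Theorem \ref{th2}(c) has dimension exponential in $m$ and is analyzed only for $K\le\tau e^{\sqrt m}$. It would be useful to know how much larger the threshold is in low dimension or for convex losses.

\begin{thebibliography}{99}
\bibitem{sunli} T. Sun and D. Li, ``Decentralized Markov chain gradient descent,'' arXiv:1909.10238, 2019.
\bibitem{lian} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, ``Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent,'' in \emph{NeurIPS}, 2017.
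\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{ICML}, 2020.
\bibitem{takezawa} Y. Takezawa, A. Koloskova, and S. U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' arXiv:2606.09154, 2026.
\bibitem{ssy} T. Sun, Y. Sun, and W. Yin, ``On Markov chain gradient descent,'' in \emph{NeurIPS}, 2018.
\bibitem{even} M. Even, ``Stochastic gradient descent under Markovian sampling schemes,'' in \emph{ICML}, 2023.
\bibitem{dorfman} R. Dorfman and K. Y. Levy, ``Adapting to mixing time in stochastic optimization with Markovian data,'' in \emph{ICML}, 2022.
\bibitem{beznosikov} A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, and E. Moulines, ``First order methods with Markovian noise: from acceleration to variational inequalities,'' in \emph{NeurIPS}, 2023.
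\bibitem{peng} Z. Peng, ``Variance-reduced conditional gradient methods under Markovian sampling for nonconvex composite optimization,'' arXiv:2607.25785, 2026.
\bibitem{slw} T. Sun, D. Li, and B. Wang, ``On the decentralized stochastic gradient descent with Markov chain sampling,'' \emph{IEEE Trans. Signal Process.}, 2023.
\bibitem{wang} J. Wang, Z. Wen, P. Luo, D. Li, and T. Sun, ``Stability and generalization for decentralized Markov SGD,'' arXiv:2605.01701, 2026.
\bibitem{wai} H.-T. Wai, ``On the convergence of consensus algorithms with Markovian noise and gradient bias,'' arXiv:2008.07841, 2020.
\bibitem{zeng} S. Zeng, T. T. Doan, and J. Romberg, ``Finite-time convergence rates of decentralized stochastic approximation with applications in multi-agent and multi-task learning,'' arXiv:2010.15088, 2020.
\bibitem{khodadadian} S. Khodadadian, P. Sharma, G. Joshi, and S. T. Maguluri, ``Federated reinforcement learning: Linear speedup under Markovian sampling,'' in \emph{ICML}, 2022.
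\bibitem{huynh} T.-K. Huynh, M. Egan, G. Neglia, and J.-M. Gorce, ``Streaming federated learning with Markovian data,'' arXiv preprint, 2025.
\bibitem{be} O. Bousquet and A. Elisseeff, ``Stability and generalization,'' \emph{J. Mach. Learn. Res.}, vol. 2, 2002.
\bibitem{hardt} M. Hardt, B. Recht, and Y. Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{ICML}, 2016.
\bibitem{fv} V. Feldman and J. Vondr\'ak, ``Generalization bounds for uniformly stable algorithms,'' in \emph{NeurIPS}, 2018.
\bibitem{amir} I. Amir, T. Koren, and R. Livni, ``SGD generalizes better than GD (and regularization doesn't help),'' in \emph{COLT}, 2021.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, 2020.
\bibitem{drori} Y. Drori and O. Shamir, ``The complexity of finding stationary points with stochastic gradient descent,'' in \emph{ICML}, 2020.
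\bibitem{lp} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. American Mathematical Society, 2017.
\end{thebibliography}
\end{document}
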